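# A SHORT CONVERGENCE PROOF FOR CONTROLLED PROXIMAL DIFFERENTIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

A proximal flow finds the minimum of a convex function, but it may circle a saddle point forever. Antipin [1] showed that feedback restores convergence. His main theorems concern control by a derivative and by a residual. Two further theorems concern mixed control and the modified Lagrange function. Each of the four is proved by its own calculation.

The function $L(x,p)=xp$ suggests a common explanation. Put $v=(x,p)$ and $w=(z,y)$. The flow moves from $v$ toward the minimizer of $\frac12|w-v|^2+\alpha(zb-ay)$, where the point $u=(a,b)$ is supplied by the control. Without control $u=v$, the minimum value is $-\frac12\alpha^2|v|^2$, and the trajectories are circles. If $u$ is the result of one preliminary uncontrolled step, the minimum value becomes $\frac12\alpha^2(1-\alpha^2)|v|^2$. For $0<\alpha<1$ its sign has changed, and the trajectories spiral into the origin.

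We show that this change of sign accounts for all four theorems. A single test (Lemma 1) gives convergence whenever the optimal value of the proximal step is at least a fixed positive multiple of $|u-v|^2$. For control by a derivative the test holds as an identity. For residual and mixed control it follows by completing one square (Lemma 2). No result of [1] is used.

The setting is that of [1]: a finite-dimensional, convex, zero-sum problem that has a solution, with a Lipschitz condition and a step bound for residual and mixed control. The theorems keep their original numbers. In Theorem 2 the bound $\alpha<1/(\sqrt2|\Phi|)$ is relaxed to $\alpha<1/|\Phi|$. In Theorem 1 we state a semicontinuity hypothesis that [1] uses tacitly and without which that theorem is false.

**The Proximal Step and Its Optimal Value.** Let $\Omega\subseteq\mathbb R^N$ be closed and convex, and let $\Phi:\Omega\times\Omega\to\mathbb R$ be convex in its first argument. As usual, convex functions are taken to be lower semicontinuous and concave ones upper semicontinuous, so that proximal steps exist. A point $v^*\in\Omega$ is an *equilibrium* if

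$$\Phi(v^*,v^*)\le\Phi(w,v^*)\qquad\text{for all }w\in\Omega. \tag{1}$$

The structural assumptions of [1] are

$$\Phi(v,v)=0\qquad\text{for all }v\in\Omega, \tag{2}$$

$$\Phi(w,v^*)+\Phi(v^*,w)=0\qquad\text{for all }w\in\Omega\text{ and all equilibria }v^*. \tag{3}$$

To pass to a limit in the second argument we also need the condition

$$\Phi(w,\cdot)\text{ is upper semicontinuous for each }w\in\Omega. \tag{4}$$

Fix $\alpha>0$. For $v\in\mathbb R^N$ and $u\in\Omega$ put

$$G_u(w)=\tfrac12|w-v|^2+\alpha\Phi(w,u),\qquad T_v(u)=\operatorname*{argmin}_{w\in\Omega}G_u(w),\qquad m(v,u)=\min_{w\in\Omega}G_u(w). \tag{5}$$

All the processes below have the form

$$\dot v=T_v(u)-v,\qquad u=u(t)\in\Omega,\qquad t\ge t_0. \tag{6}$$

Our $u$ is the point written $v+u$ in [1]. A *trajectory* is a differentiable solution on $[t_0,\infty)$. It *converges monotonically* if it tends to an equilibrium and its distance to every equilibrium is nonincreasing.

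**Lemma 1.** *Let an equilibrium exist and let* (2)–(4) *hold. A trajectory of* (6) *converges monotonically if, for some constant $\delta>0$,*

$$m(v,u)\ge\delta|u-v|^2\qquad\text{for all }t\ge t_0. \tag{7}$$

The proof is in Appendix 1. It uses a single inequality, both for the decrease of the distance and for identifying the limit. The test has a discrete ancestor: for $\Phi(w,u)=\langle F(u),w-u\rangle$, the inequality $m\ge0$ is the rule that stops the inner iterations of Nemirovski's prox-method [2].

**Control by a Derivative and by a Residual.** The choice $u=v+\dot v$ gives the implicit system

$$\dot v=T_v(v+\dot v)-v. \tag{8}$$

**Theorem 1.** *Let an equilibrium exist and let* (2)–(4) *hold. Then, for any $\alpha>0$, every trajectory of* (8) *converges monotonically.*

The theorem is proved in Appendix 1. Condition (4) is not printed in [1], but it is what justifies the passage from (A1.2) to (A1.9) there. Appendix 5 shows that it cannot be omitted. It holds automatically in Theorems 2–4 and for all the saddle problems considered below.

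Control by a residual gives the explicit system

$$\dot v=T_v(u)-v,\qquad u=T_v(v),\qquad v\in\Omega. \tag{9}$$

Here [1] imposes the Lipschitz condition

$$|\Phi(w,u)-\Phi(w',u)-\Phi(w,r)+\Phi(w',r)|\le|\Phi|\,|w-w'|\,|u-r| \tag{10}$$

for all $w,w',u,r\in\Omega$, where $|\Phi|$ is a constant.

**Lemma 2.** *Let* (2) *and* (10) *hold. If $r\in\Omega$ and $u=T_v(r)$, then*

$$m(v,u)\ge\tfrac12|u-v|^2-\tfrac12\alpha^2|\Phi|^2|u-r|^2. \tag{11}$$

**Theorem 2.** *Let an equilibrium exist, let* (2), (3) *and* (10) *hold, and let $\alpha|\Phi|<1$. Then every trajectory of* (9) *converges monotonically.*

Both statements are proved in Appendix 2.

Let us compare this route with the earlier ones. In [1] the distance between the predicted point $u$ and the corrected point $T_v(u)$ is estimated first, and then three inequalities are combined. That preliminary estimate costs the factor $\sqrt2$. The extragradient method [3] and its two-step proximal form [4] have since received shorter analyses. The shortest we know [2], [5] insert the corrected point into the optimality condition of the prediction and add the two conditions. Lemma 2 distills that calculation, and its step range is the familiar one. However, the corrected point no longer appears in it, and the prediction may start from any point $r$. This freedom will dispose of mixed control as well.

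Continuous-time treatments such as [6], [7] go on to integrate the descent inequality, prove that the residual tends to zero, examine all weak cluster points, and apply Opial's lemma. They work in Hilbert space. In our finite-dimensional setting none of these steps is needed. Our ending is a shortened form of Antipin's own subsequence argument, so for Theorem 1 taken alone the saving is modest. The main saving is that Theorems 2–4 no longer need descent calculations of their own.

**Mixed Control.** Let $Q\subseteq\mathbb R^n$ and $P\subseteq\mathbb R^m$ be closed convex sets, and let $L:Q\times P\to\mathbb R$ be convex-concave. On $\Omega=Q\times P$ consider the normalized function

$$\Phi(w,v)=L(z,p)-L(x,y),\qquad w=(z,y),\quad v=(x,p). \tag{12}$$

Its equilibria are exactly the saddle points of $L$. The identity $\Phi(w,v)=-\Phi(v,w)$ gives (2) and (3), and it turns lower semicontinuity in the first argument into (4). The proximal step splits into two parts:

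$$T_v(a,b)=\Big(\operatorname*{argmin}_{z\in Q}\{\tfrac12|z-x|^2+\alpha L(z,b)\},\ \operatorname*{argmax}_{y\in P}\{-\tfrac12|y-p|^2+\alpha L(a,y)\}\Big). \tag{13}$$

The system with mixed control, defined for $x\in Q$, is

$$\begin{aligned}
\bar p&=\operatorname*{argmax}_{y\in P}\{-\tfrac12|y-p|^2+\alpha L(x,y)\},\\
x+\dot x&=\operatorname*{argmin}_{z\in Q}\{\tfrac12|z-x|^2+\alpha L(z,\bar p)\},\\
p+\dot p&=\operatorname*{argmax}_{y\in P}\{-\tfrac12|y-p|^2+\alpha L(x+\dot x,y)\}.
\end{aligned}\tag{14}$$

**Theorem 3.** *Let the convex-concave function $L$ have a saddle point and satisfy*

$$|L(z,y)-L(z',y)-L(z,y')+L(z',y')|\le|L|\,|z-z'|\,|y-y'| \tag{15}$$

*for all $z,z'\in Q$ and $y,y'\in P$. If $\alpha|L|<1$, then every trajectory of* (14) *converges monotonically to a saddle point.*

Appendix 3 shows that (14) is an ordinary prediction followed by a correction, with the prediction started from $r=(x,\bar p)$. This replaces the longest calculation of [1]. For linear constraints, the iterative form of (14) is the method of Chen and Teboulle [8], which Becker [9] interpreted as a proximal point method. The reduction used here does not require linear constraints.

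**The Modified Lagrange Function.** Now let $P=\mathbb R^m_+$ and $L(x,p)=f(x)+\langle p,g(x)\rangle$. Write $\pi_+$ for the projection onto $P$, and put

$$M(x,p)=f(x)+\frac1{2\alpha}\big(|\pi_+(p+\alpha g(x))|^2-|p|^2\big).$$

The corresponding process is

$$x+\dot x=\operatorname*{argmin}_{z\in Q}\{\tfrac12|z-x|^2+\alpha M(z,p)\},\qquad p+\dot p=\pi_+(p+\alpha g(x+\dot x)). \tag{16}$$

**Theorem 4.** *Let $f$ and the components of $g$ be convex and differentiable, let $Q$ be closed and convex, and let $L$ have a saddle point on $Q\times P$. Then, for any $\alpha>0$ and any initial point, the trajectory of* (16) *converges monotonically to a saddle point.*

This is a special case of Theorem 1. The reduction is due to Rockafellar [10] in discrete time and is also observed in [1]. We include it in Appendix 4 for completeness.

## Appendix 1

We begin with the classical growth inequality at a proximal point:

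$$G_u(w)\ge m(v,u)+\tfrac12|w-T_v(u)|^2\qquad\text{for all }w\in\Omega. \tag{A1.1}$$

To verify it, put $w_0=T_v(u)$. For $0<s<1$, minimality of $w_0$ and convexity of $\Phi(\cdot,u)$ give

$$G_u(w_0)\le G_u((1-s)w_0+sw)\le(1-s)G_u(w_0)+sG_u(w)-\tfrac12s(1-s)|w-w_0|^2.$$

Subtract $G_u(w_0)$, divide by $s$, and let $s\to0$.

**Proof of Lemma 1.** Substitute $T_v(u)=v+\dot v$ and (7) into (A1.1) and expand the square. With $D=\frac12|\dot v|^2+\delta|u-v|^2$, we obtain

$$\langle\dot v,v-w\rangle+D\le\alpha\Phi(w,u)\qquad\text{for all }w\in\Omega. \tag{A1.2}$$

If $w=v^*$ is any equilibrium, the right-hand side equals $-\alpha\Phi(u,v^*)\le0$ by (1)–(3). Thus $\frac{d}{dt}\frac12|v-v^*|^2\le-D$. The distance to every equilibrium is therefore nonincreasing, and $v(t)$ is bounded. Also $\inf_t D=0$, since otherwise $|v-v^*|^2$ would become negative.

Choose times $t_i$ such that $D(t_i)\to0$ and $v(t_i)$ has a limit $v'$. Then $\dot v(t_i)\to0$ and $u(t_i)\to v'$, so $v'\in\Omega$. For each $w$, the left-hand side of (A1.2) tends to zero along $t_i$, and (4) yields $\Phi(w,v')\ge0$. Hence $v'$ is an equilibrium. The function $|v(t)-v'|$ is then nonincreasing and has infimum zero, so $v(t)\to v'$. ∎

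**Proof of Theorem 1.** Here $u=v+\dot v=T_v(u)$. By (2), $m(v,u)=G_u(u)=\frac12|u-v|^2$, and Lemma 1 applies. ∎

## Appendix 2

**Proof of Lemma 2.** By (10), the function $G_u-G_r$ is Lipschitz with constant $\varepsilon=\alpha|\Phi|\,|u-r|$. Since $u$ minimizes $G_r$, inequality (A1.1) gives, for every $w\in\Omega$,

$$G_u(w)-G_u(u)\ \ge\ G_r(w)-G_r(u)-\varepsilon|w-u|\ \ge\ \tfrac12|w-u|^2-\varepsilon|w-u|\ \ge\ -\tfrac12\varepsilon^2.$$

As $G_u(u)=\frac12|u-v|^2$, this is (11). ∎

**Proof of Theorem 2.** Lemma 2 with $r=v$ gives (7) with $\delta=\frac12(1-\alpha^2|\Phi|^2)$. To check (4), note that (2) and (10) imply, for $w,u,v'\in\Omega$,

$$\Phi(w,u)\le\Phi(w,v')-\Phi(u,v')+|\Phi|\,|w-u|\,|u-v'|.$$

As $u\to v'$, the upper limit of the right-hand side is at most $\Phi(w,v')$, because $\Phi(\cdot,v')$ is lower semicontinuous and vanishes at $v'$. Lemma 1 applies. ∎

## Appendix 3

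**Proof of Theorem 3.** The function (12) satisfies (10) with $|\Phi|=|L|$. Indeed, write $w-w'=(h_1,h_2)$ and $u-r=(k_1,k_2)$. Two applications of (15) bound the left-hand side of (10) by

$$|L|\big(|h_1||k_2|+|h_2||k_1|\big)\le|L|\,|w-w'|\,|u-r|.$$

Now put $r=(x,\bar p)$ and $u=(x+\dot x,\bar p)$. By (13), system (14) says that

$$u=T_v(r),\qquad v+\dot v=T_v(u).$$

Since $|u-r|=|\dot x|\le|u-v|$, Lemma 2 gives (7) with $\delta=\frac12(1-\alpha^2|L|^2)$. Lemma 1 applies. ∎

## Appendix 4

**Proof of Theorem 4.** Put $(a,b)=(x+\dot x,p+\dot p)$. The second equation of (16) says that $b$ maximizes $-\frac12|y-p|^2+\alpha L(a,y)$ over $P$. It also gives

$$\nabla_xM(a,p)=\nabla f(a)+\nabla g(a)^\top b=\nabla_xL(a,b).$$

The first-order optimality condition for $a$ in (16) is therefore the same as that for the function $\frac12|z-x|^2+\alpha L(z,b)$ on $Q$. This function is convex, so $a$ minimizes it. By (13), $(a,b)=T_v(a,b)$. This is (8), and Theorem 1 applies. ∎

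## Appendix 5

The convergence proofs are complete. The following remarks concern the existence of trajectories and the role of semicontinuity.

**Existence of trajectories.** Let $w=T_v(u)$ and $w'=T_{v'}(u')$. Adding (A1.1) for these two steps gives

$$|w-w'|^2\le\langle v-v',w-w'\rangle+\alpha\big[\Phi(w',u)-\Phi(w,u)+\Phi(w,u')-\Phi(w',u')\big]. \tag{A5.1}$$

Under (10) it follows that

$$|T_v(u)-T_{v'}(u')|\le|v-v'|+\alpha|\Phi|\,|u-u'|. \tag{A5.2}$$

Thus (9) and (14) have the form $\dot v=Z(v)-v$ with a Lipschitz map $Z:\Omega\to\Omega$. Extend $Z$ to $\mathbb R^N$ by composing it with the projection onto $\Omega$. The unique solution starting from $v^0\in\Omega$ satisfies

$$v(t)=e^{t_0-t}v^0+\int_{t_0}^te^{\tau-t}Z(v(\tau))\,d\tau.$$

This is an average of points of $\Omega$, so the solution stays in $\Omega$ (compare [11, Lemma 3]).

For (16) we have $w=u$ and $w'=u'$, so the bracket in (A5.1) vanishes. The map $v\mapsto v+\dot v$ is then nonexpansive on the whole space, and every initial point gives a unique trajectory. For the general implicit system (8), Theorem 1 concerns whichever trajectories exist, as in [1].

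**Semicontinuity in Theorems 2 and 3.** The convention that convex functions are lower semicontinuous can be replaced there by the bare requirement that the minima in (5) be attained for $v\in\Omega$ and along the trajectory. In the proof of Lemma 1, the points $v(t_i)$, $u(t_i)$ and $T_{v(t_i)}(u(t_i))$ all tend to $v'$. Hence (A5.2) gives $T_{v'}(v')=v'$, and (A1.1) gives $\Phi(w,v')\ge0$ without any use of (4).

**Theorem 1 fails without (4).** Take $\Omega=\mathbb C$ with its real inner product, $\alpha=1$, and

$$\Phi(w,v)=c(|v|)\,\langle iv,w\rangle,\qquad c(\rho)=|\rho-1|\ \ (\rho\ne1),\qquad c(1)=1.$$

This function is linear in $w$, its only equilibrium is $0$, and (2) and (3) hold. With $u=v+\dot v$, system (8) reads $v=(1+ic(|u|))u$.

This relation maps $\{|u|>1\}$ diffeomorphically onto $\{|v|>1\}$, and for $1<|v|<\sqrt2$ it has no other solution $u$. In that annulus (8) is therefore a smooth differential equation, with

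$$\langle\dot v,v\rangle=-|\dot v|^2\le0,\qquad |\dot v|=|u|(|u|-1)\le\sqrt2\,(|v|-1).$$

A trajectory starting in the annulus satisfies $|v(t)|-1\ge(|v^0|-1)e^{-\sqrt2(t-t_0)}>0$. It exists for all $t\ge t_0$, never enters the unit disc, and so does not approach the equilibrium.

## LITERATURE CITED

1. Antipin A.S., Controlled proximal differential systems for saddle problems, *Differential Equations*, Vol. 28, No. 11, pp. 1498–1510 (1992).

2. Nemirovski A., Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, Vol. 15, pp. 229–251 (2004).

3. Korpelevich G.M., The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* [in Russian], Vol. 12, pp. 747–756 (1976).

4. Flåm S.D. and Antipin A.S., Equilibrium programming using proximal-like algorithms, *Math. Programming*, Vol. 78, pp. 29–41 (1997).

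5. Cohen M.B., Sidford A., and Tian K., Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, arXiv:2011.06572 (2020).

6. Boţ R.I. and Csetnek E.R., A dynamical system associated with the fixed points set of a nonexpansive operator, arXiv:1411.4442 (2014).

7. Boţ R.I., Csetnek E.R., and Vuong P.T., The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, arXiv:1808.08084 (2018).

8. Chen G. and Teboulle M., A proximal-based decomposition method for convex minimization problems, *Math. Programming*, Vol. 64, pp. 81–101 (1994).

9. Becker S., The Chen–Teboulle algorithm is the proximal point algorithm, arXiv:1908.03633 (2019).

10. Rockafellar R.T., Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.*, Vol. 1, pp. 97–116 (1976).

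11. Arefizadeh S., Garg K., and Nedić A., On fixed-time stability of continuous dynamics for non-monotone variational inequalities, arXiv:2606.21573 (2026).
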